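\documentclass{amsproc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ff}[2]{#1^{\underline{#2}}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title[Factorial moments of inhomogeneous ensembles]{Factorial moments of inhomogeneous Krawtchouk and Meixner ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Krawtchouk ensemble describes the isotypic decomposition, under skew Howe duality, of a matrix of i.i.d.\ Bernoulli variables. We give each entry its own parameter and show that the $k$th factorial moment is then exactly a sum over plane forests with $k+1$ distinctly labelled vertices. A related formula holds in the Meixner case. It follows that, for every measurable profile of Bernoulli parameters, Poissonising the rows and columns makes the factorial moments equal to the moments of the limiting density of particles, which is determined by a quadratic vector equation. This explains and extends an identity of Cohen, Cunden and O'Connell for the Charlier ensemble. For an arbitrary fixed $N\times M$ matrix of Bernoulli parameters we obtain a uniform limit shape theorem, and we show that the mean distance from the rightmost particle to the right edge $b$ of the associated density is $O(\sqrt b\,\log 2N)$.
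\end{abstract}

\maketitle

\section{Introduction and definitions}

Skew Howe duality~\cite{Howe} is the decomposition of a $U(N)\times U(M)$ module
\be
\Lambda(\C^N\otimes\C^M)=\bigoplus_{\lambda}V^N_\lambda\otimes V^M_{\lambda'},
\label{eq:Howe}
\ee
where $\lambda$ runs over the partitions in an $N\times M$ rectangle, $\lambda'$ is the conjugate partition, and $V^N_\lambda$ is irreducible with highest weight $\lambda$. Let $\Pi_\lambda$ be the orthogonal projection onto the summand $\lambda$. The exterior algebra has an orthonormal basis $(e_D)$ indexed by $N\times M$ matrices of zeros and ones: $e_D$ is the wedge product of the vectors $e_i\otimes e_j$ with $D_{ij}=1$.

Given any matrix $p=(p_{ij})\in[0,1]^{N\times M}$, let the $D_{ij}$ be independent Bernoulli variables with means $p_{ij}$, and define a probability measure on partitions by
\be
Q_p(\lambda)=\EE\,\|\Pi_\lambda e_D\|^2 .
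\label{eq:Q}
\ee
We view $\lambda$ as a configuration of $N$ particles $x_i=\lambda_i+N-i$ in $\{0,\dots,N+M-1\}$. When all the $p_{ij}$ are equal, the particles form a Krawtchouk orthogonal polynomial ensemble. We therefore call $Q_p$ the \emph{inhomogeneous Krawtchouk ensemble}. It is a discrete counterpart of a Wishart matrix with a variance profile. Its one-point function and \emph{factorial moments}, which we do not divide by $N$, are
\be
\rho_p(y)=Q_p\big(y\in\{x_1,\dots,x_N\}\big),\qquad T_k(p)=\EE\sum_{i=1}^N \ff{x_i}{k},\qquad y,k\in\N=\{0,1,\dots\},
\ee
where $\ff xk=x(x-1)\cdots(x-k+1)$.

Factorial moments of the classical discrete ensembles were computed by Ledoux~\cite{Ledoux} and by Cohen, Cunden and O'Connell~\cite{CCO}; for $q$-analogues see~\cite{Cohen,FLSY}. It was observed in~\cite{CCO} that if the number of particles in the Charlier ensemble is Poissonised, then the rescaled factorial moments \emph{equal} the moments of the equilibrium measure, with no limit taken. The proof evaluates the two sides separately and finds the same ${}_2F_1$ series. We ask whether this identity depends on the solvability of the model, or whether it survives when every entry of the underlying matrix has its own parameter. It does survive, for a combinatorial reason.

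The inhomogeneous case that has been studied in depth is that of dual Schur measures, where the odds $p_{ij}/(1-p_{ij})$ form a matrix of rank one. These measures are determinantal, and under regularity assumptions their limit shapes and edge fluctuations are known~\cite{GTW,BNNS}. For general $p$ we have neither orthogonal polynomials nor a correlation kernel, and we are not aware of earlier results.

Our starting point is the treatment of Casimir operators as traces of a matrix with noncommuting random entries, due to Biane~\cite{Biane}; see also~\cite{Kuperberg,BG,CNS}, and~\cite{PS} for skew Howe duality. In expansions of this kind, as in Stanley's character formula~\cite{FS} or for random matrices with a pattern~\cite{BC}, plane trees give the leading order and other maps give corrections. For the factorial moments of $Q_p$ the corrections cancel. The closest precedent we know is the proof of the Harer--Zagier formula by maps with a distinguished spanning tree~\cite{Lass,Bernardi}.

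The paper is organised as follows. In Section~\ref{sec:mom} we prove that, for every $p$, $T_k(p)$ is a sum of nonnegative weights over plane forests whose $k+1$ vertices are labelled by \emph{distinct} rows and columns (Theorem~\ref{thm:Kraw}). We also treat the Charlier limit and the Meixner ensemble with an arbitrary matrix of parameters. The later sections concern the Krawtchouk case only. Section~\ref{sec:var} contains a variance inequality for $Q_p$.

Section~\ref{sec:Poi} answers the question above. The moments of the limiting density are given by the same forests with unrestricted labels, and Poissonisation is exactly what removes the restriction. Hence, for every measurable profile, the Poissonised one-point function is a mixture of Poisson distributions with respect to the limiting density (Theorem~\ref{thm:Poi}).

In Section~\ref{sec:eq} we return to a fixed matrix $p$. With no assumption on its entries, the counting function of the particles is within $O((N+M)^{2/3})$, in mean, of that of the associated density (Theorem~\ref{thm:bulk}). The rightmost particle is within $O(\sqrt b\,\log 2N)$, in mean, of the right edge $b$ of that density (Theorem~\ref{thm:edge}). As a bound valid for all $p$, the latter is optimal up to the logarithm.

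\section{Moment formulae for Krawtchouk, Charlier and Meixner ensembles}
\label{sec:mom}

We begin with some instances of~\eqref{eq:Q}.

\begin{enumerate}[(a)]
\item If $p_{ij}=\alpha_i\beta_j/(1+\alpha_i\beta_j)$, then $Q_p(\lambda)$ is proportional to the trace of $\operatorname{diag}(\alpha)\otimes\operatorname{diag}(\beta)$ on the summand $\lambda$ of~\eqref{eq:Howe}. This gives the dual Schur measure
\[
Q_p(\lambda)=\frac{s_\lambda(\alpha)s_{\lambda'}(\beta)}{\prod_{i,j}(1+\alpha_i\beta_j)}.
\]
\item If $p_{ij}=p_0$ for all $i,j$, then (a) is the Krawtchouk ensemble~\cite{Johansson}, with $K=N+M-1$:
\[
Q_p(\lambda)\propto\prod_{i<i'}(x_i-x_{i'})^2\prod_{i=1}^N\binom K{x_i}p_0^{x_i}(1-p_0)^{K-x_i}.
\]
For $p_0=\theta/M$ and $M\to\infty$ it converges, with all moments, to the Charlier ensemble with parameter $\theta$.
\item The matrix $p$ may itself consist of zeros and ones. The identity matrix gives the Plancherel measure. If $p$ is the indicator of a Young diagram $\mu$, then $e_D$ is a highest weight vector and $\lambda=\mu$ almost surely.
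\end{enumerate}

We regard the rows and the columns as disjoint sets of indices. A matrix with no rows has no particles, and a matrix with no columns has $\lambda=\emptyset$.

A \emph{plane forest} $F$ is a nonempty finite sequence of rooted trees in which the children of each vertex are ordered. Write $|F|$ for its number of vertices and $r(F)$ for its number of trees. A \emph{labelling} $\ell$ assigns a row to each vertex of even depth, including the roots, and a column to each vertex of odd depth. For a row $i$ and a column $j$, put
\be
a(i,j)=p_{ij},\qquad a(j,i)=1-p_{ij},\qquad
w(F,\ell)=\frac1{r(F)}\prod_{v\to v'}a\big(\ell(v),\ell(v')\big),
\label{eq:w}
\ee
where the product is over the edges of $F$, directed from parent to child.

We will use the following classical result; see also~\cite[Theorem 1.6]{BG}.

\begin{thm}[Perelomov and Popov~\cite{PP}]
\label{thm:PP}
Let $E_{ii'}$ be the standard generators of $\mathfrak{gl}_N$. Set $c_0=N$ and $c_m=\sum_{i_1,\dots,i_m} E_{i_1i_2}E_{i_2i_3}\cdots E_{i_mi_1}$. Each $c_m$ acts on $V^N_\lambda$ as a scalar, and these scalars satisfy
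\be
1-\sum_{m\ge0}\frac{c_m}{z^{m+1}}=\prod_{i=1}^N\frac{z-x_i-1}{z-x_i}.
\label{eq:PP}
\ee
\end{thm}

\begin{thm}[Krawtchouk factorial moment]
\label{thm:Kraw}
For every $p\in[0,1]^{N\times M}$ and $k\in\N$,
\be
T_k(p)=\sum_{|F|=k+1}\ \sum_{\ell\ \mathrm{injective}}w(F,\ell).
\label{eq:forest}
\ee
\end{thm}

\begin{proof}
We expand $T_k$ into terms involving at most $k+1$ indices, and then show that the terms involving fewer indices cancel. The second step is in the spirit of the characterisation of shifted Schur functions by their vanishing~\cite{OO}.

Let $\pi_l(x)=((x+1)^{l+1}-x^{l+1})/(l+1)$. Taking $-\log$ of~\eqref{eq:PP} and comparing coefficients of $z^{-l-1}$, we get
\be
\sum_{i=1}^N\pi_l(x_i)=\sum_{r\ge1}\frac1r\sum_{m_1+\dots+m_r=l+1-r}c_{m_1}\cdots c_{m_r}.
\label{eq:log}
\ee
Since $\pi_l$ is monic of degree $l$, we have $\ff xk=\pi_k(x)+\sum_{l<k}\gamma_{kl}\pi_l(x)$, with coefficients that do not depend on $N$ or $M$.

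Let $\psi^*_{ij}$ be exterior multiplication by $e_i\otimes e_j$, and let $\psi_{ij}$ be its adjoint. These operators satisfy the canonical anticommutation relations, and $E_{ii'}$ acts as $\sum_j\psi^*_{ij}\psi_{i'j}$. Thus $c_m$ is a sum over closed walks of length $2m$ which start at a row and alternate between rows and columns. A step $i\to j$ contributes $\psi^*_{ij}$, and a step $j\to i$ contributes $\psi_{ij}$. This holds for $m=0$ too. Consequently $T_k(p)$ is a linear combination of terms $\EE\langle e_D,\Psi e_D\rangle$, where $\Psi$ is the ordered product along an $r$-tuple of walks of total length $2(l+1-r)$, for some $l\le k$.

Such a term vanishes unless each edge $\{i,j\}$ is crossed equally often in the two directions. In that case, group the factors of $\Psi$ by edges, at the cost of a sign that depends only on the walks. Each group equals $0$, $\psi^*_{ij}\psi_{ij}$ or $\psi_{ij}\psi^*_{ij}$, and so contributes $0$, $p_{ij}$ or $1-p_{ij}$. In particular, the term is unchanged if we delete rows and columns that the walks do not visit.

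For a set $S$ of indices, let $p[S]$ be the corresponding submatrix. Let $W(S)$ be the total contribution of the tuples which visit exactly the set $S$. We have shown that
\be
T_k(p[S])=\sum_{S'\subseteq S}W(S')\qquad\text{for every }S.
\label{eq:mobius}
\ee
If $|S|\le k$, the particles of $Q_{p[S]}$ lie in $\{0,\dots,k-1\}$, where $\ff xk$ vanishes. Hence $T_k(p[S])=0$, and induction in~\eqref{eq:mobius} gives $W(S)=0$ whenever $|S|\le k$.

A tuple with a nonzero contribution traces a graph with at most $l+1-r$ edges and at most $r$ components. It therefore visits at most $l+1\le k+1$ indices. Equality forces $l=k$, and forces the $r$ walks to trace disjoint trees, crossing each edge once in each direction. These tuples are precisely the contour walks of the injectively labelled plane forests with $k+1$ vertices.

For such a tuple, a non-root leaf gives two adjacent factors of $\Psi$. They are $\psi^*_{ij}\psi_{ij}$ if the leaf is a column $j$ with parent $i$, and $\psi_{ij}\psi^*_{ij}$ if it is a row $i$ with parent $j$. This pair commutes with all the other factors. Removing leaves one at a time, we obtain the product in~\eqref{eq:w} with a plus sign, and~\eqref{eq:log} supplies the factor $1/r$.
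\end{proof}

For small $k$, formula~\eqref{eq:forest} reads
\begin{align*}
T_0&=N,\qquad T_1=\binom N2+\sum_{i,j}p_{ij},\\
T_2&=2\binom N3+\sum_{i\ne i'}\sum_jp_{ij}(2-p_{i'j})+\sum_i\sum_{j\ne j'}p_{ij}p_{ij'}.
\end{align*}

\begin{rem}
In the Charlier limit, a forest with $s+1$ vertices of even depth contributes $\ff N{s+1}\theta^{k-s}/r(F)$. Ledoux's formula, in the form given in~\cite{CCO}, is
\[
T_k=\sum_{s=0}^k\frac1{s+1}\binom ks^2\ff N{s+1}\,\theta^{k-s},
\]
so its coefficients count plane forests with weight $1/r(F)$. If $N$ is Poisson with mean $\tau$, then $\ff N{s+1}$ is replaced by $\tau^{s+1}$. The result is the homogeneous part of top degree, which is the part that survives in the scaling limit. Since $\EE[Nf(N)]=\tau\,\EE f(N+1)$, this is the Poissonised Charlier identity of~\cite{CCO}.
\end{rem}

For the Meixner case, replace~\eqref{eq:Howe} by $\operatorname{Sym}(\C^N\otimes\C^M)=\bigoplus_\lambda V_\lambda^N\otimes V_\lambda^M$. Let $e_D$ be the monomial with exponents $D_{ij}\in\N$, normalised to be a unit vector. Take the $D_{ij}$ independent, with $P(D_{ij}=d)=(1-q_{ij})q_{ij}^d$, and define the law of $\lambda$ as in~\eqref{eq:Q}. For constant $q_{ij}$ and $M\ge N$ this is the Meixner ensemble with $\gamma=M-N+1$.

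\begin{thm}[Meixner factorial moment]
\label{thm:Meix}
Let $q\in[0,1)^{N\times M}$. Define $\widetilde w$ as in~\eqref{eq:w}, but with $a(i,j)=q_{ij}/(1-q_{ij})$ and $a(j,i)=1/(1-q_{ij})$. Then
\be
\EE\sum_{i=1}^N\ff{x_i}k=\sum_{|F|=k+1}\sum_\ell\widetilde w(F,\ell)\prod_{j=1}^Md_j!,
\ee
where $\ell$ runs over the labellings that use each row at most once, and $d_j$ is the number of vertices labelled by the column $j$.
\end{thm}

\begin{proof}
By~\eqref{eq:log}, $\sum_i\ff{x_i}k$ is the eigenvalue on $V_\lambda^N$ of a fixed element $Z$ of the enveloping algebra of $\mathfrak{gl}_N$. In both models the factorial moment is therefore $(Z\Phi)(I)$, where $Z$ acts as a differential operator on the function $\Phi(U)=\EE\langle e_D,Ue_D\rangle$ of $U\in U(N)$. We may differentiate under the expectation because $\sum D_{ij}$ has all moments.

Consider first the Krawtchouk model in which column $j$ of $p$ is repeated $\kappa_j$ times. With $P_j=\operatorname{diag}(p_{1j},\dots,p_{Nj})$, expansion in principal minors gives
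\be
\Phi(U)=\prod_j\det\big(I+P_j(U-I)\big)^{\kappa_j}.
\label{eq:Phi}
\ee
By Theorem~\ref{thm:Kraw}, $(Z\Phi)(I)=\sum_F\sum_\ell w(F,\ell)\prod_j\ff{\kappa_j}{d_j}$, with $F$ and $\ell$ as in the statement. Both sides are polynomials in the $p_{ij}$ and the $\kappa_j$. The identity thus holds for all real values of these parameters, with~\eqref{eq:Phi} defined near $U=I$.

In the Meixner model, MacMahon's master theorem gives
\[
\Phi(U)=\prod_j\frac{\det(I-R_j)}{\det(I-R_jU)},\qquad R_j=\operatorname{diag}(q_{1j},\dots,q_{Nj}).
\]
This is~\eqref{eq:Phi} with $\kappa_j=-1$ and $p_{ij}=-q_{ij}/(1-q_{ij})$. Finally, $\ff{(-1)}d=(-1)^dd!$, and the signs cancel because each vertex of odd depth has exactly one parent.
\end{proof}

\section{Variance bounds}
\label{sec:var}

From now on we consider only $Q_p$. Let $f^\lambda$ be the number of standard Young tableaux of shape $\lambda$, and write $\mu\nearrow\lambda$ if $\mu$ is obtained from $\lambda$ by removing a box.

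\begin{thm}
\label{thm:var}
For every $p\in[0,1]^{N\times M}$ and every real function $G$ on partitions,
\be
\Var G(\lambda)\le\EE\sum_{\mu\nearrow\lambda}\frac{|\lambda|f^\mu}{f^\lambda}\big(G(\lambda)-G(\mu)\big)^2 .
\label{eq:var}
\ee
\end{thm}

\begin{proof}
Identify $G$ with the operator $\sum_\lambda G(\lambda)\Pi_\lambda$, and put $\overline G(D)=\langle e_D,Ge_D\rangle$. Given $D$, the variable $G(\lambda)$ has mean $\overline G(D)$ and variance $\sum_{D'\ne D}|\langle e_{D'},Ge_D\rangle|^2$. Since $G$ preserves the degree, every $D'$ that contributes has a one in some place where $D$ has a zero. Hence
\[
\Var(G\mid D)\le\sum_{i,j:\,D_{ij}=0}\|\psi_{ij}Ge_D\|^2=\sum_{i,j:\,D_{ij}=0}\|[\psi_{ij},G]e_D\|^2 .
\]
Let $D^{ij}$ be $D$ with its $(i,j)$ entry set to zero. If $D_{ij}=1$, then $\psi_{ij}e_D=\pm e_{D^{ij}}$ and $\psi^*_{ij}\psi_{ij}e_D=e_D$, so that
\[
\overline G(D)-\overline G(D^{ij})=\langle\psi_{ij}e_D,[\psi_{ij},G]e_D\rangle.
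\]
The Efron--Stein inequality~\cite[Theorem 3.1]{BLM} now gives
\[
\Var\overline G(D)\le\EE\sum_{i,j}\big(\overline G(D)-\overline G(D^{ij})\big)^2\le\EE\sum_{i,j:\,D_{ij}=1}\|[\psi_{ij},G]e_D\|^2 .
\]
Write $\mathcal D(G)=\sum_{i,j}\psi^*_{ij}G\psi_{ij}$. Adding the two bounds, we find
\be
\Var G(\lambda)\le\EE\big\langle e_D,\big(G\mathcal D(1)G-G\mathcal D(G)-\mathcal D(G)G+\mathcal D(G^2)\big)e_D\big\rangle .
\label{eq:carre}
\ee

It remains to compute $\mathcal D$. Realise the $m$th exterior power as the antisymmetric tensors in $(\C^N)^{\otimes m}\otimes(\C^M)^{\otimes m}$. Then $\psi_{ij}$ is $\sqrt m$ times contraction with $e_i\otimes e_j$ in the first position. Let $|\mu|=m-1$, and let $z_\mu$ be the corresponding central idempotent of $\C[S_{m-1}]$, acting on the last $m-1$ factors of $(\C^N)^{\otimes m}$. By Schur--Weyl duality, $\langle\xi,\mathcal D(\Pi_\mu)\xi\rangle=m\langle\xi,z_\mu\xi\rangle$ for antisymmetric $\xi$.

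By antisymmetry we may replace $z_\mu$ by the average of its $S_m$-conjugates. This average is central, so it acts on the range of $\Pi_\lambda$ as the scalar $\chi^\lambda(z_\mu)/f^\lambda$, where $\chi^\lambda$ is the irreducible character. By the branching rule the scalar is $f^\mu/f^\lambda$ if $\mu\nearrow\lambda$, and zero otherwise. Thus $\mathcal D(G)$ is the operator associated with the function $\lambda\mapsto\sum_{\mu\nearrow\lambda}|\lambda|f^\mu G(\mu)/f^\lambda$, and~\eqref{eq:carre} becomes~\eqref{eq:var}.
\end{proof}

\begin{cor}
\label{cor:var}
\begin{enumerate}[(i)]
\item If removing a box from a partition in the $N\times M$ rectangle changes $G$ by at most $\delta$, then $\Var G(\lambda)\le NM\delta^2$.
\item For every real function $f$, we have $\Var f(\lambda_1)\le\EE\big[\lambda_1(f(\lambda_1)-f(\lambda_1-1))^2\big]$. In particular, $\Var\lambda_1\le\EE\lambda_1$.
\end{enumerate}
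\end{cor}

\begin{proof}
For (i), use $\sum_{\mu\nearrow\lambda}f^\mu=f^\lambda$. In (ii), only the removal of a box from the first row matters. The hook lengths in that row satisfy $h_j\ge\lambda_1-j+1$, so the hook-length formula gives
\[
\frac{|\lambda|f^\mu}{f^\lambda}=\prod_{j<\lambda_1}\frac{h_j}{h_j-1}\le\prod_{j<\lambda_1}\frac{\lambda_1-j+1}{\lambda_1-j}=\lambda_1.\qedhere
\]
\end{proof}

For the Plancherel measure, (ii) recovers the familiar Efron--Stein bound for the longest increasing subsequence~\cite{BLM}.

\section{Poissonised factorial moments}
\label{sec:Poi}

\subsection{Profiles and their densities}
A \emph{profile} consists of a standard Borel space $\Omega=\Omega_{\rm r}\sqcup\Omega_{\rm c}$, a finite measure $\nu$ on $\Omega$ with $\nu(\Omega_{\rm r})>0$, and a measurable function $p:\Omega_{\rm r}\times\Omega_{\rm c}\to[0,1]$. We write $L=\nu(\Omega)$. A finite family of points of $\Omega$, with repetitions allowed, determines a matrix and hence an ensemble: the points in $\Omega_{\rm r}$ are the rows, and those in $\Omega_{\rm c}$ are the columns.

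Define $a$ and $w$ by~\eqref{eq:w} for labels in $\Omega$. We set $a=0$ on pairs of points of the same type, and $w=0$ if some label has the wrong type. Let
\be
m_k=\sum_{|F|=k+1}\int_{\Omega^{k+1}}w(F,\ell)\,\nu^{\otimes(k+1)}(\mathrm d\ell).
\label{eq:mk}
\ee

\begin{lem}
\label{lem:phi}
There is a function $\varphi$, unique up to null sets, which takes values in $[0,1]$, vanishes outside $[0,L]$ and satisfies $\int t^k\varphi(t)\de t=m_k$ for all $k\in\N$. For $|z|>4L$,
\be
\int\frac{\varphi(t)}{z-t}\de t=-\log\Big(1-\int_{\Omega_{\rm r}}g\de\nu\Big),
\label{eq:St}
\ee
where $g$ is the unique measurable function on $\Omega$ with $|g|\le2/|z|$ such that
\be
g(v)=\frac1z+g(v)\int_\Omega a(v,v')g(v')\,\nu(\mathrm dv').
\label{eq:QVE}
\ee
\end{lem}

\begin{proof}
Sample $n$ independent points with law $\nu/L$, and let $\rho^{(n)}$ be the averaged one-point function of the resulting ensemble. By Theorem~\ref{thm:Kraw},
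\be
\sum_{y=0}^{n-1}\ff yk\rho^{(n)}(y)=\frac{\ff n{k+1}}{L^{k+1}}\,m_k .
\label{eq:iid}
\ee
So the moments of the measures $\frac Ln\sum_y\rho^{(n)}(y)\delta_{yL/n}$ on $[0,L]$ converge to the $m_k$, and these measures converge weakly. Since $0\le\rho^{(n)}\le1$, the limit has a density with values in $[0,1]$. It is determined by its moments because its support is compact.

Let $g(v)$ be the sum over rooted plane trees, with the root labelled $v$ and the other labels integrated against $\nu$, of the product of the edge weights times $z^{-\#\text{vertices}}$. Comparison with the Catalan series gives $|g|\le2/|z|$ for $|z|>4L$. Decomposing at the root gives
\[
g(v)=z^{-1}\Big(1-\int a(v,v')g(v')\,\nu(\mathrm dv')\Big)^{-1},
\]
which is~\eqref{eq:QVE}. On the ball $\sup|g|\le2/|z|$ the right-hand side has Lipschitz constant at most $4L/|z|<1$, whence uniqueness. Finally,~\eqref{eq:mk} says that
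\be
\sum_{k\ge0}\frac{m_k}{z^{k+1}}=\sum_{r\ge1}\frac1r\Big(\int_{\Omega_{\rm r}}g\de\nu\Big)^r,
\label{eq:series}
\ee
and this is~\eqref{eq:St}.
\end{proof}

Equation~\eqref{eq:QVE} is a quadratic vector equation like the one for random matrices with a variance profile~\cite{AEK}, except that the kernel $a$ is not symmetric. The logarithm in~\eqref{eq:St} is the Markov--Krein type transform that appears in~\cite{BG}.

\subsection{The exact identity}

\begin{thm}
\label{thm:Poi}
Fix a profile, and let the rows and columns be the points of a Poisson process on $\Omega$ with intensity $\tau\nu$. For every $\tau>0$ and $k\in\N$,
\be
\EE\sum_i\ff{x_i}k=\tau^{k+1}\int t^k\varphi(t)\de t .
\label{eq:exact}
\ee
Equivalently, the probability that the site $y\in\N$ is occupied is
\be
\int e^{-t}\frac{t^y}{y!}\,\varphi(t/\tau)\de t .
\label{eq:mix}
\ee
Moreover, as $\tau\to\infty$, the measure $\tau^{-1}\sum_i\delta_{x_i/\tau}$ converges weakly in probability to $\varphi(t)\de t$.
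\end{thm}

\begin{proof}
Let $X_k=\sum_i\ff{x_i}k$. By Theorem~\ref{thm:Kraw}, its conditional mean given the Poisson process is the sum of the bounded function $\sum_Fw(F,\cdot)$ over ordered $(k+1)$-tuples of distinct points of the process. By Mecke's formula~\cite[Chapter 4]{LP}, the expectation of such a sum is the integral against $(\tau\nu)^{\otimes(k+1)}$. This proves~\eqref{eq:exact}. Multiplying by $s^k/k!$ and summing, we get
\[
\EE\sum_i(1+s)^{x_i}=\int e^{st}\varphi(t/\tau)\de t,\qquad s\ge0.
\]
Comparing the coefficients of $(1+s)^y$ gives~\eqref{eq:mix}.

The conditional mean of $X_k$ has variance $O(\tau^{2k+1})$, again by Mecke's formula, since only pairs of overlapping tuples contribute. If the process has $n$ points, removing a box changes $X_k$ by at most $kn^{k-1}$. By Corollary~\ref{cor:var}(i), the conditional variance is then at most $k^2n^{2k}$. Hence $\tau^{-k-1}X_k\to m_k$ in probability for every $k$. The same follows for $\tau^{-k-1}\sum_ix_i^k$, and the method of moments completes the proof.
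\end{proof}

In view of the last assertion we call $\varphi$ the \emph{equilibrium density} of the profile. For constant $p$ it is, up to normalisation, the density of the usual Krawtchouk equilibrium measure. One can also keep the total number of indices fixed.

\begin{cor}
If the rows and columns are $K+1$ independent points with law $\nu/L$, then the site $y\in\{0,\dots,K\}$ is occupied with probability
\[
(K+1)\int_0^1\binom Ky t^y(1-t)^{K-y}\varphi(Lt)\de t .
\]
\end{cor}

\begin{proof}
By~\eqref{eq:iid}, the two functions of $y$ have the same factorial moments.
\end{proof}

For constant $p$ this is the Krawtchouk ensemble with $K$ fixed and $N$ binomial, a case not reached in the final remark of~\cite{CCO}.

\begin{rem}
Suppose that the $\nu$-averages of $p$ along all rows and all columns have a common value $p_0$. Integrating out the leaves in~\eqref{eq:mk} shows that $\varphi$ is the same as for the constant profile $p_0$. For example, place the rows and columns at independent uniform points of a circle of length one, and put $p_{ij}=1$ if $i$ and $j$ are within distance $p_0/2$, and $p_{ij}=0$ otherwise. By Theorem~\ref{thm:Kraw}, for all $N$ and $M$ this band matrix has exactly the one-point function of the Krawtchouk ensemble (b), once we average over the positions.
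\end{rem}

\section{Equilibrium measures at fixed size}
\label{sec:eq}

A matrix $p\in[0,1]^{N\times M}$, with $N,M\ge1$, is itself a profile, where $\nu$ is the counting measure on its $n=N+M$ indices. In this section $\varphi$ and $m_k$ refer to that profile. Thus $m_k$ is the right-hand side of~\eqref{eq:forest} with repeated labels allowed. We denote by $C$ absolute constants, which may change from line to line.

\subsection{The limit shape}
Let $h(y)=\#\{i:x_i\ge y\}$ and $H(y)=\int_y^\infty\varphi(t)\de t$, for real $y$.

\begin{thm}
\label{thm:bulk}
For every $p\in[0,1]^{N\times M}$, we have $\EE\sup_y|h(y)-H(y)|\le Cn^{2/3}$.
\end{thm}

The proof uses the following interlacing property.

\begin{lem}
\label{lem:inter}
Deleting one row or one column of $p$ changes $\EE h(y)$ by at most $1$.
\end{lem}

\begin{proof}
Splitting off a column writes the exterior algebra as a tensor product of $U(N)$ modules $\Lambda(\C^N\otimes\C^{M-1})\otimes\Lambda(\C^N)$, in which $e_D$ is a pure tensor. The isotypic projections $\Pi'_\mu$ of the first factor commute with $U(N)$, and hence with the $\Pi_\lambda$. So $\EE\|\Pi_\lambda\Pi'_\mu e_D\|^2$ is a coupling of the two ensembles. By Pieri's rule it is supported on pairs for which $\lambda/\mu$ is a vertical strip. The particles $x'_i$ of $\mu$ then satisfy $x_i\ge x'_i\ge x_i-1\ge x_{i+1}$.

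For a row, use $U(M)$ instead. Then $\lambda/\mu$ is a horizontal strip, and $x'_i=\mu_i+N-1-i$ satisfies $x_i>x'_i\ge x_{i+1}$. In both cases the counting functions differ by at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bulk}]
Write $\bar h=\EE h$. Each of $h$, $\bar h$ and $H$ changes by at most $|y-y'|+1$ between $y$ and $y'$, and they agree outside $(0,n]$.

Let $\varepsilon=n^{-1/3}$. Form two random matrices by replacing each index of $p$, independently, by a Bernoulli$(\varepsilon)$ number of copies in the first, and by a Poisson$(\varepsilon)$ number in the second. By Theorem~\ref{thm:Kraw}, the first ensemble has factorial moments $\varepsilon^{k+1}T_k(p)$, so its one-point function is $\varepsilon\sum_x\rho_p(x)\operatorname{Bin}(x,\varepsilon)$. By Theorem~\ref{thm:Poi}, that of the second is $\varepsilon\int\operatorname{Poi}(\varepsilon t)\varphi(t)\de t$.

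Fix $y\in(0,n]$ and let $l=\lceil\varepsilon y\rceil\le2\varepsilon n$. The expected numbers of particles in $[l,\infty)$ in the two ensembles are $\varepsilon\,\EE\bar h(\sigma)$ and $\varepsilon\,\EE H(\sigma')$. Here $\sigma$ is the time of the $l$th success in Bernoulli$(\varepsilon)$ trials, and $\sigma'$ is the $l$th arrival time of a Poisson process of rate $\varepsilon$. The two multiplicities of an index can be coupled to have mean absolute difference $2(e^{-\varepsilon}-1+\varepsilon)\le\varepsilon^2$. Lemma~\ref{lem:inter} therefore gives
\[
|\EE\bar h(\sigma)-\EE H(\sigma')|\le n\varepsilon=n^{2/3}.
\]
Both $\sigma$ and $\sigma'$ have mean $l/\varepsilon$ and variance at most $l/\varepsilon^2$. Their mean distance from $y$ is thus at most $1/\varepsilon+\sqrt{2n/\varepsilon}\le Cn^{2/3}$. Hence $|\bar h(y)-H(y)|\le Cn^{2/3}$.

For the fluctuations, cover $[0,n]$ by at most $2n^{1/3}$ intervals of length $n^{2/3}$. Removing a box changes the average of $h$ over one of them by at most $n^{-2/3}$. By Corollary~\ref{cor:var}(i), each average has standard deviation at most $n^{1/3}$. The expected maximal deviation of these averages from their means is therefore at most $2n^{2/3}$. On each interval, $h$ and $\bar h$ are within $n^{2/3}+1$ of their averages, and the result follows.
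\end{proof}

\subsection{The rightmost particle}
Let $b=\lim_km_k^{1/k}$ be the right endpoint of the support of $\varphi$. Since $0\le\varphi\le1$ and $m_0=N$, we have $N\le b\le N+M$. The next theorem is a discrete analogue of the nonasymptotic comparison between Gaussian matrices and their free models~\cite{BBvH}.

\begin{thm}
\label{thm:edge}
For every $p\in[0,1]^{N\times M}$,
\be
b-C\sqrt b\,\log(2N)\le\EE x_1\le b+\sqrt{2b\log N}+\tfrac13\log N .
\label{eq:edge}
\ee
Moreover, $\EE|x_1-b|\le C\sqrt b\,\log(2N)$.
\end{thm}

We need two lemmas. The first controls the forests with repeated labels.

\begin{lem}
\label{lem:merge}
For $k\ge1$, we have $T_k\le m_k\le T_k+4k^2m_{k-1}$.
\end{lem}

\begin{proof}
The difference $m_k-T_k$ is the total weight of the labelled forests with $k+1$ vertices in which some label is repeated. In each such forest choose two vertices $v,v'$ with the same label, with $v$ before $v'$ in depth-first order. Then $v$ is not a descendant of $v'$. Delete $v'$, and append its children, in order and with their subtrees, to the list of children of $v$. The new forest has $k$ vertices. Its weight is at least the old one, because $r(F)$ does not increase and at most one edge factor, which is at most $1$, is lost.

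To recover the old forest, it suffices to specify $v$ together with the number of appended children, and then the position of $v'$ in what remains after they are detached. There are at most $2k-1$ and $2k+1$ choices respectively. So the map is at most $4k^2$-to-one.
\end{proof}

\begin{lem}
\label{lem:two}
Let $Y=x_1+1$.
\begin{enumerate}[(i)]
\item For every $k\ge1$, we have $\EE Y\le k+m_k^{1/k}$.
\item If $k$ is a power of two and $A\ge\max(\EE Y,8k^2)$, then $m_k\le3NA^k$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $\EE(Y-k)_+^k\le\EE\ff{x_1}k\le T_k\le m_k$, and (i) follows from Jensen's inequality.

For (ii), write $\|Y\|_r=(\EE Y^r)^{1/r}$. We claim that $\|Y\|_r\le Ae^{r/A}$ for $r=1,2,4,\dots,k$. This holds for $r=1$. Assume it for some $r<k$. Since $\lambda_1\le Y$, Corollary~\ref{cor:var}(ii) applied to $Y^r$ gives
\[
\|Y\|_{2r}^{2r}\le\|Y\|_r^{2r}+r^2\,\EE Y^{2r-1}\le\|Y\|_r^{2r}+r^2\|Y\|_{2r}^{2r-1}.
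\]
Hence either $\|Y\|_{2r}\le A$, or
\[
\|Y\|_{2r}\le(1-r^2/A)^{-1/(2r)}\|Y\|_r\le e^{r/A}\|Y\|_r .
\]
This proves the claim. It follows that $T_l\le N\,\EE Y^l\le e^{1/8}NA^l$ for $l\le k$. Iterating Lemma~\ref{lem:merge}, and using $m_0=T_0$, we obtain
\[
m_k\le\sum_{l=0}^k(4k^2)^{k-l}T_l\le2e^{1/8}NA^k\le3NA^k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
Since $T_k\le m_k\le Nb^k$, we have $\EE(1+s)^{x_1}\le Ne^{sb}$ for $s\ge0$. Take $1+s=e^\eta$ with $0<\eta<3$. Jensen's inequality gives
\[
\EE x_1\le\frac{\log N+b(e^\eta-1)}\eta\le b+\frac{\log N}\eta+\frac{b\eta}{2(1-\eta/3)}.
\]
The infimum over $\eta$ is the upper bound in~\eqref{eq:edge}.

For the lower bound we need $m_k$ for arbitrarily large $k$, whereas Lemma~\ref{lem:two} is useful only for $k$ up to about $\sqrt{\EE Y}$. We enlarge the matrix repeatedly. Let $p^{(s)}$ be obtained by replacing each row and each column of $p$ by $4^s$ copies, and let $Y_s$ be the corresponding variable $Y$. This matrix has $4^sN$ rows, and its equilibrium moments are $4^{s(k+1)}m_k$.

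Put $A_0=\max(\EE Y,8)$, and let $k_0\ge1$ be the largest power of two with $8k_0^2\le A_0$. Define
\[
k_s=2^sk_0,\qquad A_{s+1}=A_s\,(4^{s+2}N)^{1/k_s}.
\]
Note that $8k_s^2\le4^sA_s$. We show by induction that $\EE Y_s\le4^sA_s$, which is clear for $s=0$. Given this bound, Lemma~\ref{lem:two}(ii) for $p^{(s)}$ yields
\be
m_{k_s}\le3NA_s^{k_s}.
\label{eq:step}
\ee
Lemma~\ref{lem:two}(i) for $p^{(s+1)}$, with $k=k_s$, then gives
\[
\EE Y_{s+1}\le k+4^{s+1}A_s(3\cdot4^{s+1}N)^{1/k}
\le4^{s+1}A_s(3\cdot4^{s+1}N)^{1/k}\Big(1+\frac1{32k}\Big)\le4^{s+1}A_{s+1},
\]
where we used $3e^{1/32}<4$. This completes the induction.

Now let $s\to\infty$ in~\eqref{eq:step}. Since $32k_0^2>A_0$, we find
\[
b\le\lim_sA_s=A_0(64N)^{2/k_0}\le A_0\exp\Big(\frac{12\log(64N)}{\sqrt{A_0}}\Big).
\]
The exponent is bounded because $A_0\ge\EE Y\ge N$, so $b\le A_0+C\sqrt{A_0}\log(2N)$. This implies $A_0\ge b-C\sqrt b\,\log(2N)$, which is trivial if $A_0>b$. As $\EE x_1\ge A_0-8$ and $b\ge1$, the lower bound in~\eqref{eq:edge} follows.

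Finally, Corollary~\ref{cor:var}(ii) gives $\Var x_1\le\EE x_1\le Cb$. Together with~\eqref{eq:edge}, this proves the last assertion.
\end{proof}

The edge can be computed by convex optimisation, as in Lehner's formula~\cite{Lehner} for the norm of a free operator.

\begin{lem}
Let $i$ range over the rows, and $v,v'$ over all $n$ indices. Then
\be
\sqrt b=\inf_{u\in(0,\infty)^n}\max\Big\{\sum_iu_i,\ \max_v\Big(\frac1{u_v}+\sum_{v'}a(v,v')u_{v'}\Big)\Big\}.
\label{eq:Lehner}
\ee
\end{lem}

\begin{proof}
For $z>0$, the tree series $g(v)$ have nonnegative terms, and~\eqref{eq:series} holds in $[0,\infty]$. If $z>b$, it shows that $\sum_ig(i)<1$. The series $g(j)$ for the columns then converge as well, since $a\le1$. By~\eqref{eq:QVE}, the choice $u=\sqrt z\,g$ makes the maximum in~\eqref{eq:Lehner} equal to $\sqrt z$.

Conversely, suppose that the maximum is less than $\sqrt z$ for some $u$. Then $\tilde u=u/\sqrt z$ satisfies $\tilde u_v(1-\sum_{v'}a(v,v')\tilde u_{v'})>1/z$ for all $v$. Induction on the height of the trees gives $g\le\tilde u$, and so $\sum_ig(i)<1$. Thus~\eqref{eq:series} converges, and $z\ge b$.
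\end{proof}

For $N=1$ and $p_{1j}=\frac12$, formula~\eqref{eq:Lehner} gives $b=(\sqrt M+1)^2/2$, whereas $\EE x_1=M/2$. The order $\sqrt b$ in Theorem~\ref{thm:edge} therefore cannot be improved.

\begin{rem}
We do not know whether the logarithm in Theorem~\ref{thm:edge} is needed, and we do not expect the exponent $2/3$ in Theorem~\ref{thm:bulk} to be optimal. We have not proved Meixner versions of the results of Sections~\ref{sec:var}--\ref{sec:eq}. In Theorem~\ref{thm:Meix} the columns may be repeated and carry the factors $d_j!$, so the inequality $T_k\le m_k$ is no longer available.
\end{rem}

\end{document}
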